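\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}
\newcommand{\normH}[1]{\|#1\|_{\Hs}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spanop}{span}

\title{The Pok\'emon Theorem by Least Squares: \\ The Residual Always Gets Away}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two groups can pass every item on a finite fairness checklist and still fail the next one. This is the Pok\'emon theorem of Smola and Smola. Their proof first constructs the groups, and then embeds them in a kernel space to find a criterion that fails. We give a simpler proof by reversing the order: choose the criterion first, regress it on the checklist, and reweight the population by the residual. One identity then verifies everything, and no kernel is needed. The proof also shows more: any bounded criterion outside the span of the checklist and the constants can be made to fail. We recover the kernel form of the theorem and its sharp eigenvalue bound at full strength. The simplification lies in showing that checklists fail. The formula for the kernel witness was already immediate, and we do not improve on its proof.
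\end{abstract}

\section{Introduction}
\label{sec:intro}

A fairness audit compares two groups on a list of averages, such as how often a model selects their members. If all the averages agree, the audit is passed. \citet{smola2026} show that no finite audit of this kind guarantees fairness, and name the result the Pok\'emon theorem.

Their result is made of three statements. \emph{Realizability} (their Lemma~B.1) says that every finite checklist is passed by some pair of different groups. The \emph{witness} statement (their Theorem~3.1, which carries the name) takes such a pair as given and exhibits a criterion that it fails. Together, these two prove that finite checklists do not certify fairness. The \emph{optimal residual} (their Theorem~3.2) says how large the failure can be after the best $m$ criteria.

In this argument the groups come first. They arise from an unspecified solution of a linear system, and the violated criterion is then recovered from their mean embeddings. \emph{What if we choose the violated criterion first?} Then the groups are given by a formula. The part of the criterion that the checklist cannot predict is uncorrelated with every item on the checklist, but correlated with the criterion itself. Reweighting by it moves the chosen average and leaves the audited ones in place.

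This observation gives the following:
\begin{enumerate}[leftmargin=1.5em, itemsep=1pt, topsep=2pt]
  \item \textbf{A Proof Without Kernels.} One identity shows that finite checklists fail, and identifies every bounded criterion that they miss. The kernel statements follow with their original hypotheses and conclusions (Section~\ref{sec:qualitative}).
  \item \textbf{The Sharp Bound.} Another least-squares residual gives the optimal bound after $m$ criteria. For small source radius, actual groups realize this worst case against every checklist (Sections~\ref{sec:quantitative} and~\ref{sec:groups}).
  \item \textbf{Error Rates and Predictive Values.} These criteria are covered by the same proof, with no product kernel and no series expansion (Section~\ref{sec:other}).
\end{enumerate}

We make no claim to simplify the witness statement taken alone. Its original proof has three sentences, and its case $m = 0$ is the definition of a characteristic kernel. What we simplify is the proof of the full assertion, in which the groups must be produced and cannot be assumed.

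\section{Background}
\label{sec:background}

\subsection{Criteria and Residuals}
\label{sec:residuals}

The groups are probability distributions $P_a$ and $P_b$ on a measurable space $\Xs$. A \emph{criterion} is a measurable function $c : \Xs \to \R$, integrable under both, and its \emph{gap} is
\[
  \Delta(c) \;:=\; \int c \, dP_a - \int c \, dP_b .
\]
The groups \emph{pass} $c$ if $\Delta(c) = 0$. A \emph{checklist} is a finite list of criteria.

Our one tool is the Gram--Schmidt step. Let $W$ be a finite-dimensional subspace of a real inner product space, with orthonormal basis $(q_i)$, and let $c \notin W$. The \emph{residual of $c$ on $W$} is $h := c - \sum_i \inner{c}{q_i}\, q_i$. It is nonzero, it is orthogonal to each $q_i$, and $c - h \in W$. Hence
\begin{equation}
  \inner{w}{h} = 0 \quad \text{for all } w \in W,
  \qquad
  \inner{c}{h} = \|h\|^2 > 0 .
  \label{eq:residual}
\end{equation}
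We mainly use this for bounded measurable functions, identified when they agree almost surely under a distribution $P$, with the inner product $\inner{f}{g}_P := \E_P[fg]$.

\subsection{Kernels}
\label{sec:kernels}

Kernels are needed to state the results in their original form. Let $k$ be a measurable positive-definite kernel on $\Xs$ with reproducing kernel Hilbert space $\Hs$. We consider only groups with $\E\sqrt{k(X, X)} < \infty$. For these, the difference $\delta \in \Hs$ of the two mean embeddings is defined by $\inner{v}{\delta}_{\Hs} = \Delta(v)$ for all $v \in \Hs$, and the maximum mean discrepancy \citep{gretton2012} is
\begin{equation}
  \MMD(P_a, P_b) \;:=\; \sup_{\normH{v} \le 1} \Delta(v) \;=\; \normH{\delta}.
  \label{eq:mmd}
\end{equation}
The kernel is \emph{characteristic} if $P_a \ne P_b$ implies $\delta \ne 0$. It is \emph{bounded} if $\kappa := \sup_x \sqrt{k(x, x)}$ is finite, and then $|v(x)| \le \kappa \normH{v}$ for all $v \in \Hs$ and $x \in \Xs$.

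\subsection{Related Work}
\label{sec:related}

The closest work is \citet{smola2026}, and we know of no later proof of their theorem. We keep their reweighting of one group and their use of $m + 2$ disjoint balls. They remark that their construction of the groups needs only bounded criteria. They also reweight by the residual of a conditional expectation when treating calibration (their Proposition~B.4), and use a least-squares correction in an experiment (their Appendix~E.3). We use a residual to prove the main theorem itself, and rely on none of their results.

Changing a density by an orthogonal function in order to preserve moments is a classical idea. It underlies the description of extremal measures by \citet{douglas1964} and the Stieltjes classes of \citet{stoyanov2004}. Weights obtained from regression are standard in survey sampling \citep{deville1992}. In kernel theory, orthogonality in $L^2$ is used to decide which kernels are characteristic \citep{fukumizu2009,steinwart2017}, and \citet[Corollary~3.11]{steinwart2017} reweight by eigenfunctions. A span condition for audits of a finite candidate pool appears in \citet[Theorem~13]{detection2026}. Our contribution is the short route to the Pok\'emon theorem, not the reweighting technique.

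Distinct distributions with finitely many equal moments can also be built on finitely many points; see \citet[Section~6.5]{lin2026}. That argument does not give realizability, where one group is prescribed and the other must have a bounded density with respect to it. Finally, the eigenvalue bound is the classical width of an ellipsoid \citep{pinkus1985}, and our proof of it is a form of the Courant--Fischer argument.

\section{The Pok\'emon Theorem from a Residual}
\label{sec:pokemon}

\subsection{Qualitative Theorem}
\label{sec:qualitative}

Groups that pass $c_1, \ldots, c_m$ also pass every linear combination of these criteria and the constant~$1$. \emph{Must they pass anything else?} Up to null sets, the answer is no.

\begin{theorem}[Every criterion outside the span escapes]
\label{thm:escape}
Let $P$ be a distribution, let $c_1, \ldots, c_m$ be bounded criteria, and let $W := \spanop\{1, c_1, \ldots, c_m\}$, modulo $P$-null sets. For every bounded criterion $c \notin W$ there are groups $P_a = P$ and $P_b$, with $dP_b / dP$ bounded, such that
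\[
  \Delta(c_1) = \cdots = \Delta(c_m) = 0
  \qquad \text{and} \qquad
  \Delta(c) > 0 .
\]
Such a $c$ exists whenever there are $m + 2$ disjoint events of positive $P$-probability.
\end{theorem}

\begin{proof}
Let $h$ be the residual of $c$ on $W$. It is a finite combination of bounded functions, so it is bounded. For $0 < t \le 1 / \|h\|_\infty$, the nonnegative measure $dP_b := (1 - t h)\, dP$ satisfies
\begin{equation}
  \Delta(f) \;=\; t\, \inner{f}{h}_P
  \qquad \text{for every bounded measurable } f .
  \label{eq:identity}
\end{equation}
Now apply~\eqref{eq:residual}. Taking $f = 1$ shows that $P_b$ has mass one, $f = c_i$ gives $\Delta(c_i) = 0$, and $f = c$ gives $\Delta(c) > 0$. For the last claim, the $m + 2$ indicators are linearly independent and $\dim W \le m + 1$, so one of them lies outside $W$.
\end{proof}

This already proves that a finite checklist cannot certify fairness. The kernel form is a restatement: (i) below is Lemma~B.1 of \citet{smola2026}, and (ii) is their Theorem~3.1.

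\begin{corollary}[Pok\'emon theorem]
\label{cor:pokemon}
Let $k$ be characteristic, let $v_1, \ldots, v_m \in \Hs$, and let $V$ be their span.
\begin{enumerate}[label=(\roman*), leftmargin=2em, itemsep=1pt, topsep=2pt]
  \item Let $k$ be bounded, and let $P$ be a Borel distribution with infinite support on a separable metric space $\Xs$. There is $\gamma_{\max} > 0$ such that each $\gamma \in (0, \gamma_{\max}]$ is the MMD of two groups $P_a = P$ and $P_b \ne P$ that pass $v_1, \ldots, v_m$, with $dP_b / dP$ bounded.
  \item For any groups $P_a \ne P_b$ that pass $v_1, \ldots, v_m$, the criterion $v_{m+1} := \delta / \normH{\delta}$ is orthogonal to $V$ and has gap $\normH{\delta} = \MMD(P_a, P_b) > 0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Disjoint open balls around $m + 2$ points of the support have positive probability, so Theorem~\ref{thm:escape} applies with $c_i = v_i$. By~\eqref{eq:mmd} and~\eqref{eq:identity}, the MMD is proportional to $t \in (0, 1/\|h\|_\infty]$. It is nonzero because $P_b \ne P$ and $k$ is characteristic.

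(ii) The hypotheses say that $\delta \ne 0$ and $\delta \perp V$, and $\Delta(\delta) = \normH{\delta}^2$. Divide by $\normH{\delta}$.
\end{proof}

\paragraph{Implications.}
The original theorem promises that some criterion fails. Theorem~\ref{thm:escape} lets us name it in advance. For example, let $P$ be uniform on $[-1, 1]$, audit the mean $c_1(x) = x$, and choose $c(x) = x^2$. The residual is $x^2 - \tfrac13$, and $t = \tfrac32$ gives $dP_b = \tfrac32 (1 - x^2)\, dP$. Both groups have mean zero, while their second moments are $\tfrac13$ and $\tfrac15$.

\subsection{Quantitative Theorem}
\label{sec:quantitative}

\emph{How much can the best $m$ criteria miss?} As in the original, let $k$ be bounded with separable $\Hs$, and fix the pooled distribution $Q = \tfrac12 (P_a + P_b)$. Its covariance operator $\Sigma$ is defined by
\begin{equation}
  \inner{v}{\Sigma f}_{\Hs} \;=\; \Cov_Q(v, f) \qquad \text{for } v, f \in \Hs .
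  \label{eq:covariance}
\end{equation}
It is positive with trace at most $\kappa^2$. By the spectral theorem, $\Sigma = \sum_j \lambda_j\, e_j \otimes e_j$ with orthonormal $e_j$ and positive $\lambda_1 \ge \lambda_2 \ge \cdots$. If the rank is finite, we set the later $\lambda_j$ to zero and omit the corresponding $e_j$ from all lists and sums. For $r, R > 0$, the \emph{source condition} places $\delta$ in the ellipsoid $B_r(R) := \{\Sigma^r u : \normH{u} \le R\}$.

\begin{theorem}[Optimal residual; Theorem 3.2 of \citealp{smola2026}]
\label{thm:quant}
Over subspaces $V \subset \Hs$,
\begin{equation}
  \inf_{\dim V \le m}\; \sup_{\delta \in B_r(R),\ \delta \perp V}\; \normH{\delta} \;=\; R \lambda_{m+1}^r ,
  \label{eq:quant}
\end{equation}
and the checklist $e_1, \ldots, e_m$ attains the infimum.
\end{theorem}

\begin{proof}
For $\delta = \Sigma^r u$ and $u_j := \inner{u}{e_j}_{\Hs}$, we have $\delta = \sum_j \lambda_j^r u_j e_j$. Passing $e_1, \ldots, e_m$ removes the terms with $j \le m$, so that $\normH{\delta} \le \lambda_{m+1}^r \normH{u} \le R\lambda_{m+1}^r$.

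For the lower bound we may assume $\lambda_{m+1} > 0$. Let $v_1, \ldots, v_m$ span $V$, and put $w_i := \sum_{j \le m+1} \lambda_j^r \inner{v_i}{e_j}_{\Hs}\, e_j$. One of $e_1, \ldots, e_{m+1}$ lies outside $\spanop\{w_1, \ldots, w_m\}$. Let $u$ be its residual on this span, scaled to norm $R$. Then $u \in \spanop\{e_1, \ldots, e_{m+1}\}$, so $\delta = \Sigma^r u$ has $\inner{v_i}{\delta}_{\Hs} = \inner{w_i}{u}_{\Hs} = 0$ and $\normH{\delta} \ge R \lambda_{m+1}^r$.
\end{proof}

\paragraph{Implications.}
If $\lambda_j \asymp j^{-\alpha}$, substitution gives the rate $\Theta(R\, m^{-\alpha r})$, which is Corollary~3.3 of the original. This completes the proof of the theorem in both its forms. The rest of the section draws further consequences.

\subsection{From Vectors to Groups}
\label{sec:groups}

The supremum in~\eqref{eq:quant} runs over vectors, which need not be differences of distributions. \emph{Does the bound describe actual groups?} Reading a gap as a covariance, as in~\eqref{eq:identity}, connects the two in both directions.

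\begin{proposition}[Groups and the ellipsoid]
\label{prop:groups}
In the setting of Section~\ref{sec:quantitative}:
\begin{enumerate}[label=(\roman*), leftmargin=2em, itemsep=1pt, topsep=2pt]
  \item Every pair of groups with average $Q$ has $\delta \in B_{1/2}(2)$.
  \item If $\lambda_{m+1} > 0$ and $\kappa R \le \min(\lambda_1^{1-r}, \lambda_{m+1}^{1-r})$, then~\eqref{eq:quant} still holds when the supremum is restricted to those $\delta$ that come from groups with average $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Part (i) is Bessel's inequality for the standardized functions $e_j$. For (ii), take $u$ from the proof of Theorem~\ref{thm:quant}, and reweight $Q$ in opposite directions by half of the centered function $\Sigma^{r-1} u$. Appendix~\ref{app:groups} gives both proofs in full.
\end{proof}

\paragraph{Implications.}
Part (i) is due to \citet[Proposition~B.2]{smola2026}, who prove it by polar decomposition. Their Lemma~B.3 realizes the worst case for $r = 1/2$ and the checklist $e_1, \ldots, e_m$, assuming uniformly bounded eigenfunctions. Part (ii) treats every $r$ and every checklist without that assumption, at the price of a bound on $R$. For $r \ge 1$, this bound does not depend on $m$.

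\subsection{Other Criteria}
\label{sec:other}

\paragraph{Criteria that involve the outcome.}
Theorem~\ref{thm:escape} holds on any measurable space, so it applies as it stands to the joint distribution of the features $X$ and a binary outcome $Y$. Adding $Y$ to the checklist makes the base rates equal. If $X$ has infinite support, the disjoint events can be chosen to depend on $X$ alone, and then the groups differ in their features.

\paragraph{Ratios and other nonlinear criteria.}
For a binary decision $\hat Y$ computed from $X$, the true-positive rate is $\E[Y \hat Y] / \E[Y]$ and the positive predictive value is $\E[Y \hat Y] / \E[\hat Y]$. Putting $Y$, $\hat Y$ and $Y \hat Y$ on the checklist equalizes both ratios whenever they are defined, along with the whole confusion matrix. The same reasoning covers any function of finitely many expectations of bounded criteria, smooth or not.

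\section{Discussion}
\label{sec:discussion}

\paragraph{What became simpler.}
The original route from a checklist to a violated criterion has four steps. It solves a homogeneous system for a step function, reweights and computes the embedding of the difference, splits the weight into positive and negative parts to show that this embedding is nonzero, and takes the kernel witness. Here the route is one residual and three substitutions in~\eqref{eq:identity}. It uses no embedding, no characteristic kernel and no decomposition of a signed measure. The groups are explicit, and dimension counting serves only to show that some criterion lies outside the span.

\paragraph{Scope and open problems.}
Corollary~\ref{cor:pokemon}(ii) is the original witness computation, and the proof of Theorem~\ref{thm:quant} is the standard one, arranged so that $\Sigma^r$ is never inverted. We include both so that the whole theorem is proved in one place. For $r < 1$, the radius allowed in Proposition~\ref{prop:groups}(ii) shrinks with $m$. We do not determine the worst case over actual groups for $r = 1/2$ and $R = 2$, where the source condition imposes no restriction.

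\appendix

\section{Proofs for Section~\ref{sec:groups}}
\label{app:groups}

This appendix proves Proposition~\ref{prop:groups}. Sections~\ref{sec:qualitative} and~\ref{sec:quantitative} do not depend on it.

\paragraph{Groups lie in the ellipsoid.}
The densities $dP_a/dQ$ and $dP_b/dQ$ are nonnegative and sum to~2. Their difference $g$ therefore has $|g| \le 2$ and $\E_Q[g] = 0$, and
\[
  \inner{v}{\delta}_{\Hs} \;=\; \E_Q[v g] \;=\; \Cov_Q(v, g) \qquad \text{for all } v \in \Hs .
\]
By~\eqref{eq:covariance}, the functions $\psi_j := \lambda_j^{-1/2} (e_j - \E_Q[e_j])$ are orthonormal in $L^2(Q)$. Bessel's inequality shows that $u := \sum_j \inner{\psi_j}{g}_Q\, e_j$ has $\normH{u} \le \|g\|_{L^2(Q)} \le 2$. For each $j$,
\[
  \inner{e_j}{\delta}_{\Hs} \;=\; \lambda_j^{1/2} \inner{\psi_j}{g}_Q \;=\; \inner{e_j}{\Sigma^{1/2} u}_{\Hs}.
\]
If $v$ is orthogonal to every $e_j$, then $\Sigma v = 0$, so $v$ has variance zero under $Q$ and $\inner{v}{\delta}_{\Hs} = 0 = \inner{v}{\Sigma^{1/2} u}_{\Hs}$. Hence $\delta = \Sigma^{1/2} u$, which proves~(i). \hfill$\square$

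\paragraph{Groups attain the lower bound.}
Restricting the supremum preserves the upper bound in~\eqref{eq:quant}. For the lower bound, fix $V$ with $\dim V \le m$, and let $u = \sum_{j \le m+1} u_j e_j$ be the vector of norm $R$ from the proof of Theorem~\ref{thm:quant}. Put $f := \sum_{j \le m+1} \lambda_j^{r-1} u_j e_j$, so that $\Sigma f = \Sigma^r u$. The assumption on $R$ gives
\[
  |f(x)| \;\le\; \kappa \normH{f} \;\le\; \kappa R \max(\lambda_1^{r-1}, \lambda_{m+1}^{r-1}) \;\le\; 1 .
\]
Thus $h := \tfrac12 (f - \E_Q[f])$ has mean zero and $|h| \le 1$, and $dP_a := (1 + h)\, dQ$ and $dP_b := (1 - h)\, dQ$ are distributions with average $Q$. For every $v \in \Hs$, their gap is
\[
  \Delta(v) \;=\; 2\, \E_Q[v h] \;=\; \Cov_Q(v, f) \;=\; \inner{v}{\Sigma^r u}_{\Hs}.
\]
Their difference is therefore $\delta = \Sigma^r u$, which lies in $B_r(R)$, is orthogonal to $V$, and has norm at least $R \lambda_{m+1}^r$. This proves~(ii). \hfill$\square$

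\end{document}
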